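# Sharp Viscosity Thresholds for Proximal Scaled Gradient Algorithms with Arbitrarily Varying Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-parameter proximal scaled gradient algorithm of Guo and Zhao converges strongly when the effect of its scaling is summable. We ask how much viscosity is needed when the scaled steps are instead arbitrary self-adjoint operators with spectra in $[m,M]$, where $0<m<M<2/L$. We take the proximal step in the metric of the scaling, let the relaxation parameters have a positive limit, and use viscosity parameters such as $t_n=a/(n+n_0)$. For solvable convex problems in Hilbert space and a constant anchor, the iterates are bounded and the objective gap is $O(t_n)$ if $a>(\sqrt M-\sqrt m)^2/(\sqrt M+\sqrt m)^2$. If the viscosity term is scaled together with the gradient, strong convergence holds for all such data exactly when $a>\frac14(m^{-1/2}-M^{-1/2})^2$. For large $a$, the anchor may be replaced by any $\rho$-contraction with $\rho<2\sqrt{mM}/(m+M)$. None of these three constants can be improved. The conclusions survive superiorization with monotone summable step sizes, but not all summable perturbations.

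**Keywords:** strong convergence; proximal scaled gradient algorithm; variable metric; viscosity approximation; superiorization

**MSC:** 47J25; 49M37; 65J15; 90C25

## 1. Introduction

Superiorization [1] steers an iterative algorithm by perturbations that do not destroy its convergence. Jin, Censor and Jiang [2] justified it for projected scaled gradient methods. Their approach was later carried over to the problem

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x).\tag{1}$$

Here $H$ is a real Hilbert space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We assume throughout that the solution set $S$ is nonempty.

Guo and Zhao [3] combined a scaling $D_n=D(x_n)$ with a viscosity term in the sense of Halpern [4] and Moudafi [5]:

$$x_{n+1}=t_nh(x_n)+\gamma_nx_n+\lambda_n\operatorname{prox}_{\alpha_ng}\big(x_n-\alpha_nD_n\nabla f(x_n)\big)+e_n,\tag{2}$$

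where $h$ is a $\rho$-contraction and $t_n+\gamma_n+\lambda_n=1$. Their strong convergence theorem admits every $\rho<1$, and its only lower bound on the viscosity is $\sum t_n=\infty$. As in [2], however, it requires

$$\sum_n\|\nabla f(x_n)-D_n\nabla f(x_n)\|<\infty,\tag{3}$$

so the scaling acts as a summable error.

The variable metric literature imposes other summability conditions. Combettes and Vũ [6] and Glaudin [7] require $(1+\eta_n)D_{n+1}\succeq D_n$ with $\sum\eta_n<\infty$. Bonettini and Prato [8] and Salzo [9] treat scalings that approach the identity, or multiples of it, at a summable rate. Recent work such as [10] still relies on variable metric quasi-Fejér monotonicity. We know of no strong convergence theorem for (1) that covers general $f,g$ and restricts the scalings only by spectral bounds.

Since (2) contains both a scaling and a viscosity term, it suggests a question: *can the viscosity alone control a scaling that never settles down, and how much of it is needed?*

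Without (3), the proximal step has to use the metric of the scaling. Otherwise even $D_n=dI$ leads to minimizers of $df+g$ (see also [11]). We therefore study

$$x_{n+1}=t_nh(x_n)+\gamma_nx_n+\lambda_np_n+e_n,\qquad p_n=\operatorname{prox}^{D_n}_{\alpha_ng}\big(x_n-\alpha_nD_n\nabla f(x_n)\big).\tag{4}$$

This is exactly (2) when $g=0$, or when $g$ is the indicator of a box and $D_n$ is diagonal. We also study the form in which the viscosity term is scaled:

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_np_n+e_n,\qquad p_n=\operatorname{prox}^{D_n}_{\alpha_ng}\big(x_n-\alpha_nD_n[\nabla f(x_n)+t_n(x_n-h(x_n))]\big).\tag{5}$$

For constant $h$, (5) is classical iterative regularization [12] in a variable metric. For $h=0$, algorithms (4) and (5) correspond to decoupled and coupled weight decay [13].

Suppose that $mI\preceq\lambda_n\alpha_nD_n\preceq MI$ with $0<m<M<2/L$, that $\lambda_n\to\lambda>0$, that $t_n=a/(n+n_0)$, and that $e_n=o(t_n)$. We prove the conclusions in Table 1 if either $h$ is constant and $a>a_0$, or

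$$\rho<\rho_*:=\frac{2\sqrt{mM}}{m+M}\quad\text{and}\quad a\ge a_1 .$$

**Table 1.** Thresholds and conclusions.

| Algorithm | $a_0$ | $a_1$ | Conclusion |
|---|---|---|---|
| (4) | $\Big(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\Big)^2$ | $1$ | bounded iterates, $\Phi(p_n)-\min\Phi=O(t_n)$ |
| (5) | $\frac14\big(m^{-1/2}-M^{-1/2}\big)^2$ | $\frac12\big(m^{-1}+M^{-1}\big)$ | strong convergence, $\Phi(p_n)-\min\Phi=o(t_n)$ |

The constant $\rho_*$ is optimal already in the plane, and both values of $a_0$ are optimal in infinite dimension. In particular, $\sum t_n=\infty$ is no longer enough. As $m\to M$, the thresholds tend to the familiar ones, $\rho_*=1$ and $a_0=0$.

The thresholds do not deteriorate as $M$ approaches $2/L$. This comes from an averaging inequality (Lemma 4), in which the loss caused by the explicit gradient step disappears. That lemma is inspired by the stability of ellipticity bounds under H-convergence [14], and its exponential averages are multipliers of Zames–Falb type (see [15]). The number $\rho_*$ is the classical cosine of a positive operator [16].

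Section 2 collects the assumptions and three lemmas. Section 3 proves the convergence and resilience results. Section 4 gives the examples showing sharpness, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** Let $D$ be bounded, self-adjoint and strongly positive, and let $\alpha>0$. Then

$$\operatorname{prox}^D_{\alpha g}(x):=\arg\min_y\Big\{g(y)+\frac1{2\alpha}\langle D^{-1}(y-x),y-x\rangle\Big\}.$$

Thus $p=\operatorname{prox}^D_{\alpha g}(x)$ if and only if $(\alpha D)^{-1}(x-p)\in\partial g(p)$.

We use the following conditions.

- **(C1)** $\alpha_n>0$, $\lambda_n\in(0,1]$ and $\lambda_n\to\lambda>0$. The operators $A_n:=\lambda_n\alpha_nD_n$ are self-adjoint and $mI\preceq A_n\preceq MI$, where $0<m<M<2/L$.
- **(C2)** $t_n\in(0,1)$ is nonincreasing, $t_n\to0$, and $\limsup_n(1/t_{n+1}-1/t_n)\le1/a$, where $a>0$.
- **(C3)** $\|e_n\|=o(t_n)$.

The operators $D_n$ may depend on the iterates in any way. Condition (C2) holds for $t_n=a/(n+n_0)$. It holds with every $a$ for $t_n=(n+2)^{-p}$, $0<p<1$. It implies $t_{n+1}/t_n\to1$ and $1/t_n=O(n)$.

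Put

$$q=\frac1M,\qquad k=\frac1{\sqrt{mM}},\qquad \sigma=\frac1m+\frac1M,\qquad B_\pm=\sigma\pm2k.$$

Then $k>q>L/2$ and $\rho_*=2k/\sigma$. The pair $(a_0,a_1)$ equals $(B_-/B_+,1)$ for (4) and $(B_-/4,\sigma/2)$ for (5).

Let $z$ be the fixed point of the contraction $P_S\circ h$, that is, the unique $z\in S$ with

$$\langle z-h(z),x-z\rangle\ge0\qquad\text{for all }x\in S.\tag{6}$$

**Lemma 1.** ([17], Theorem 18.15) *For all $x,y\in H$,*

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

**Lemma 2.** *If real numbers satisfy $s_{n+1}\le(1-\theta_n)s_n+\theta_n\delta_n$, where $\theta_n\in[0,1]$ and $\sum\theta_n=\infty$, then $\limsup s_n\le\limsup\delta_n$.*

This is Lemma 2.5 of [18], applied to $\max\{s_n-\delta,0\}$ for any $\delta>\limsup\delta_n$.

**Lemma 3.** *Let $w,d\in H$. There is a self-adjoint $A$ with $mI\preceq A\preceq MI$ and $Aw=d$ if and only if $\Psi(w,d)\le0$, where*

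$$\Psi(w,d):=\|w\|^2+k^2\|d\|^2-\sigma\langle w,d\rangle=\|w\pm kd\|^2-B_\pm\langle w,d\rangle.\tag{7}$$

**Proof of Lemma 3.** We have $mM\Psi(w,d)=\|d-\frac{m+M}2w\|^2-(\frac{M-m}2)^2\|w\|^2$. Necessity follows from $\|A-\frac{m+M}2I\|\le\frac{M-m}2$. For sufficiency, note that any vector of norm $c\|w\|$ is the image of $w$ under $c$ times an orthogonal reflection or the identity. $\square$

## 3. Convergence Analysis and Superiorization

### 3.1. An Averaging Inequality

**Lemma 4.** *Let $\lambda_*\in(0,1]$. There are $C_0,C_1>0$, depending only on $m,M,L,\lambda_*$, with the following property. Let $K\ge8$ be an integer, let $r>0$, and let $u,\tilde u,b\in H$ have norms at most $r$. Let $y_0\in\operatorname{dom}g$. For $0\le j<K$, suppose that*

$$y_{j+1}=(1-\lambda_j)y_j+\lambda_jp_j,\qquad\lambda_j\in[\lambda_*,1],\qquad s_j\in\partial g(p_j),$$

*and that the vectors $w_j=\nabla f(y_j+\tilde u)+s_j+b$ and $d_j=y_j-y_{j+1}+u$ satisfy*

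$$\|d_j-A_jw_j\|\le r/K\tag{8}$$

*for self-adjoint $A_j$ with $mI\preceq A_j\preceq MI$. Let $\bar w,\bar d$ be the arithmetic means of the $w_j$ and the $d_j$, and put*

$$E=\frac{\Phi(y_0)-\Phi(y_K)}K+\langle\bar w,u\rangle+\langle b,\bar d-u\rangle,\qquad\Theta=E+C_0r^2.$$

*Then*

$$\|\bar w\|^2+\|\bar d\|^2+r^2\le C_1\Theta,\tag{9}$$

$$\Phi(y_K)-\Phi(z)\le\langle\bar w-b,y_0-z\rangle+C_1K\Theta,\tag{10}$$

$$\|\bar w\pm k\bar d\|^2\le B_\pm\big(E+C_1K^{-1/6}\Theta\big).\tag{11}$$

**Proof of Lemma 4.** The letter $C$ denotes positive constants depending only on $m,M,L,\lambda_*$.

**Step 1.** Basic estimates.

Put $F(y)=f(y+\tilde u)+g(y)+\langle b,y\rangle$ and

$$\Delta_j=y_j-y_{j+1},\qquad G_j=\nabla f(y_j+\tilde u),\qquad\delta_j=G_j-G_{j+1},$$

$$c_j=F(y_j)-F(y_{j+1}),\qquad E_j=c_j+\langle w_j,u\rangle,\qquad\chi_j=g(y_j)-g(p_j)-\langle s_j,y_j-p_j\rangle\ge0.$$

Lemma 1 and the subgradient inequality at $p_j$ give, for $0\le l\le K$,

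$$F(y_l)\ge F(y_j)-\chi_j+\langle w_j,y_l-y_j\rangle+\frac1{2L}\|G_l-G_j\|^2.\tag{12}$$

By convexity, $g(y_j)-g(y_{j+1})\ge\lambda_j\chi_j+\langle s_j,\Delta_j\rangle$. By Lemma 1, the corresponding decrease of $f(\cdot+\tilde u)$ is at least $\langle G_j-\delta_j,\Delta_j\rangle+\|\delta_j\|^2/(2L)$. Hence, for every $v\in H$,

$$c_j\ge\langle w_j,\Delta_j\rangle+\lambda_j\chi_j-\langle\delta_j,v\rangle-\frac L2\|\Delta_j-v\|^2.\tag{13}$$

Take $v=0$. Since $\|w_j-A_j^{-1}\Delta_j\|\le Cr$ and $q>L/2$, we get

$$\min\{c_j,E_j\}\ge C^{-1}(\|\Delta_j\|^2+\chi_j)-Cr^2.\tag{14}$$

Consequently,

$$Kr^2\le N:=\sum_{j<K}\big(\|w_j\|^2+\|\Delta_j\|^2+\chi_j+|c_j|+r^2\big)\le C\Big(\sum_{j<K}E_j+CKr^2\Big).$$

Inequality (12) yields $\|G_K-G_0\|^2\le C\sqrt K\,N$. Lemma 1 also gives

$$0\le f(y_j)-f(y_j+\tilde u)+\langle G_j,\tilde u\rangle\le Lr^2/2.\tag{15}$$

It follows that

$$\Big|KE-\sum_{j<K}E_j\Big|\le r\|G_K-G_0\|+Lr^2\le CrK^{1/4}\sqrt N\le CK^{-1/4}N.\tag{16}$$

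Young's inequality, applied to $CrK^{1/4}\sqrt N$, now gives $N\le CK\Theta$ for a suitable $C_0$. This proves (9).

By (15) and convexity,

$$\Phi(y_j)-\Phi(z)\le\langle w_j-b,y_j-z\rangle+\chi_j+Lr^2/2.$$

Moreover, $|\Phi(y_K)-\Phi(y_j)|\le CN$ by (15) and $\|\delta_l\|\le L\|\Delta_l\|$. The mean of $\langle w_j-b,y_j-y_0\rangle$ is also at most $CN$. Averaging over $j$ proves (10).

**Step 2.** Backward and forward averages.

Let $\varepsilon=K^{-1/3}\le1/2$. The numbers $\sum_{l=i}^{K-1}(1-\varepsilon)^{l-i}|c_l|$, indexed by $i\geq0$, add up to at most $N/\varepsilon$. We can therefore fix an integer $i\in[0,\varepsilon K]$ for which this number is at most $N/(\varepsilon^2K)=\varepsilon N$.

Let $J=\{i,\dots,K-1\}$. Write $(\cdot,\cdot)$ and $\|\cdot\|_J$ for the inner product and norm of $H^J$. For vector or scalar sequences on $J$, define

$$(T_+\xi)_j=\varepsilon\sum_{l=i}^{j}(1-\varepsilon)^{j-l}\xi_l,\qquad(T_-\xi)_j=\varepsilon\sum_{l=j}^{K-1}(1-\varepsilon)^{l-j}\xi_l.$$

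These operators are adjoint to each other. Each has the form $(I+\frac{1-\varepsilon}\varepsilon(I-\mathcal S))^{-1}$ with a truncated shift $\mathcal S$ of norm at most one, so each is firmly nonexpansive. Thus $\Delta^\pm:=\Delta-T_\pm\Delta$ satisfies

$$(\Delta,\Delta^\pm)\ge\|\Delta^\pm\|_J^2.\tag{17}$$

We also have

$$\sum_J(\xi-T_+\xi)_j=\sum_J(1-\varepsilon)^{K-l}\xi_l,\qquad\sum_J(\xi-T_-\xi)_j=\sum_J(1-\varepsilon)^{l-i+1}\xi_l.\tag{18}$$

If $\xi_l=\eta_l-\eta_{l+1}$, summation by parts gives

$$(T_+\xi-\varepsilon\xi)_j=\varepsilon(\eta_j^+-\eta_j),\qquad(T_-\xi)_j=\varepsilon(\eta_j-\eta_j^-).$$

Here $\eta_j^\pm$ are convex combinations of $\eta_i,\dots,\eta_K$ whose weights do not depend on $\eta$. Average (12) over $l$ with these weights, apply Jensen's inequality, multiply by $\varepsilon$, and sum over $j\in J$. This gives

$$(w,T_+\Delta)+\frac{\|T_+\delta-\varepsilon\delta\|_J^2}{2L\varepsilon}\le\sum_J(T_+c)_j+C\varepsilon N\le\sum_Jc_j+C\varepsilon N,$$

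$$(w,T_-\Delta)-\frac{\|T_-\delta\|_J^2}{2L\varepsilon}\ge\sum_J(T_-c)_j-\varepsilon N\ge\sum_Jc_j-2\varepsilon N.$$

The last inequality in the first line uses (18) and $c_l\ge-Cr^2$. The last one in the second line uses (18) and the choice of $i$.

In particular, $\|T_\pm\delta\|_J^2\le C\varepsilon N$. By adjointness, $|(\delta,T_\pm\Delta)|\le C\sqrt\varepsilon N$. Put $X=(w,\Delta)-\sum_Jc_j$. The two lines above, and (13) with $v=(T_\pm\Delta)_j$, yield

$$\pm(w,\Delta^\pm)\ge\pm X-C\varepsilon N,\qquad X\le q\|\Delta^\pm\|_J^2+C\sqrt\varepsilon N.\tag{19}$$

**Step 3.** Proof of (11).

Fix a sign. Let $W_j=w_j\pm kd_j$, let $\widehat W$ be its mean over $J$, and put $\widetilde W_j=W_j-\widehat W$.

By (18), $\|\sum_J\Delta^\pm_j\|\le\sqrt{N/\varepsilon}$, while $\|\widehat W\|+\|u\|\le C\sqrt{N/K}$. So the inner products of $\Delta^\pm$ with the constant sequences $\widehat W$ and $u$ are at most $C\varepsilon N$ in absolute value. By (17) and (19),

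$$\pm(\widetilde W,\Delta^\pm)\ge\pm X+k\|\Delta^\pm\|_J^2-C\varepsilon N.$$

Put $\nu=k\pm q>0$. Then $\nu(2k-\nu)=k^2-q^2>0$ and $\pm2\nu+(k^2-q^2)/q=B_\pm$. Using (19) again,

$$
\begin{aligned}
\|\widetilde W\|_J^2&\ge\pm2\nu(\widetilde W,\Delta^\pm)-\nu^2\|\Delta^\pm\|_J^2\\
&\ge\pm2\nu X+(k^2-q^2)\|\Delta^\pm\|_J^2-C\varepsilon N\ \ge\ B_\pm X-C\sqrt\varepsilon N.
\end{aligned}
$$

On the other hand, Lemma 3 and (8) give $\|W\|_J^2\le B_\pm(w,d)+CN/K$. Subtract the two estimates and use $(w,d)-X=\sum_JE_j$, then (14) and (16):

$$|J|\,\|\widehat W\|^2\le B_\pm\sum_JE_j+C\sqrt\varepsilon N\le B_\pm KE+C\sqrt\varepsilon N.$$

Finally, $\|\sum_{j<i}W_j\|\le C\sqrt{\varepsilon KN}$. Hence

$$K\|\bar w\pm k\bar d\|^2\le|J|\,\|\widehat W\|^2+C\sqrt\varepsilon N.$$

Since $N\le CK\Theta$, this proves (11). $\square$

### 3.2. Convergence of Algorithms (4) and (5)

**Theorem 1.** *Assume (C1)–(C3) and one of the following conditions:*

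- *(i) $\rho<\rho_*$ and $a\ge1$;*
- *(ii) $h$ is constant and $a>B_-/B_+$.*

*Then every sequence generated by (4) is bounded, its weak cluster points lie in $S$, and $\Phi(p_n)-\min\Phi=O(t_n)$. If the fixed point of $h$ lies in $S$, then $x_n$ converges strongly to it.*

**Theorem 2.** *Assume (C1)–(C3) and one of the following conditions:*

- *(i) $\rho<\rho_*$ and $a\ge\sigma/2$;*
- *(ii) $h$ is constant and $a>B_-/4$.*

*Then every sequence generated by (5) converges strongly to the solution $z$ of (6), and $\Phi(p_n)-\min\Phi=o(t_n)$.*

**Proof of Theorems 1 and 2.** By translation, assume $z=0$ and $\Phi(0)=0$. Put $(U,Z)=(h-I,0)$ for (4), and $(U,Z)=(0,I-h)$ for (5). Both algorithms then read

$$
\begin{aligned}
x_{n+1}&=(1-\lambda_n)x_n+\lambda_np_n+t_nU(x_n)+e_n,\\
\lambda_n(x_n-p_n)&=A_n\big(\nabla f(x_n)+s_n+t_nZ(x_n)\big),\qquad s_n\in\partial g(p_n).
\end{aligned}\tag{20}
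$$

**Step 1.** Lemma 4 applies to every sufficiently late block of $K$ steps.

Define points of $\operatorname{dom}g$ by $y_1=p_0$ and $y_{n+1}=(1-\lambda_n)y_n+\lambda_np_n$. Put $\Delta_n=y_n-y_{n+1}$, $\Phi_n=\Phi(y_n)\ge0$, and

$$R_n=1+\max_{1\le i\le n}\big(\|y_i\|^2+\Phi_i/t_i\big),\qquad r_n=t_n\sqrt{R_n}.$$

The difference $\xi_n=x_n-y_n$ satisfies

$$\xi_{n+1}=(1-\lambda_n)\xi_n+t_nU(x_n)+e_n.\tag{21}$$

Thus $\|\xi_{n+1}\|\le(1-\lambda_n+2t_n)\|\xi_n\|+O(r_n)$. Since $\limsup r_n/r_{n+1}\le1$, we get $\xi_n=O(r_n)$.

Now $\lambda_n(x_n-p_n)=\Delta_n+\lambda_n\xi_n$, so (20) gives $\nabla f(y_n)+s_n=A_n^{-1}\Delta_n+O(r_n)$. By Lemma 1 and the convexity of $g$,

$$\Phi_{n+1}\le\Phi_n-\tfrac12(q-L/2)\|\Delta_n\|^2+O(r_n^2).\tag{22}$$

Hence $\|\Delta_n\|^2=O(t_nR_n)$, $R_{n+1}/R_n\to1$, and $r_{n+1}/r_n\to1$.

It follows that $u_n=t_nU(y_n)$ and $b_n=t_nZ(y_n)$ change by $o(r_n)$ in one step. By (21),

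$$\xi_{n+1}-u_{n+1}/\lambda=(1-\lambda)(\xi_n-u_n/\lambda)+o(r_n),$$

so $\xi_n=u_n/\lambda+o(r_n)$. For fixed $K$ and $n\le j<n+K$, (20) therefore gives

$$\Delta_j+u_n=A_j\big(\nabla f(y_j+u_n/\lambda)+s_j+b_n\big)+o(r_n).$$

For all large $n$, Lemma 4 thus applies to $y_n,\dots,y_{n+K}$ with

$$u=u_n,\quad\tilde u=u_n/\lambda,\quad b=b_n,\quad\lambda_*=\lambda/2,\quad r=(2+\|h(0)\|)\,r_n/\lambda.$$

**Step 2.** A Lyapunov inequality.

Let $\mu>1/a$, $c>0$ and $\ell\in H$ be parameters, chosen in Step 3. Put $\tau=(\mu-1/a)/2$ and

$$V_n=\frac{\Phi_n}{t_n}+\frac c2\|y_n\|^2+\langle\ell,y_n\rangle.$$

For $y\in H$, define

$$P=U(y)+\mu y,\qquad P'=Z(y)-cy-\ell,\qquad Y_\pm=P\pm P'/k,$$

$$Q=\tfrac1{16}\big(\sqrt{B_+}\|Y_+\|+\sqrt{B_-}\|Y_-\|\big)^2,\qquad\Lambda(y)=Q+\langle cy+\ell,U(y)\rangle-\mu\langle Z(y),y\rangle.$$

From now on, constants $C$ are independent of $n$ and $K$. Fix $K\ge8$ with $\eta:=C_1K^{-1/6}\le1/4$, and write $y=y_n$, $t=t_n$. For large $n$,

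$$\frac1{t_{n+K}}-\frac1t\le K(\mu-\tau),\qquad y_{n+K}=y-K(\bar d-u).$$

Since $\langle b,u\rangle=0$, the definition of $E$ and (9) give

$$\Phi_{n+K}-\Phi_n=K\big(-E+\langle\bar w,u\rangle+\langle b,\bar d\rangle\big)\ge-CK\Theta.$$

Estimating $\mu\Phi_{n+K}$ by (10), we obtain

$$
\begin{aligned}
\frac{V_{n+K}-V_n}{Kt}\le{}&\frac{-E+t\langle\bar w,P\rangle+t\langle\bar d,P'\rangle+CKt\Theta}{t^2}\\
&+\langle cy+\ell,U(y)\rangle-\mu\langle Z(y),y\rangle-\frac{\tau\Phi_n}t.
\end{aligned}\tag{23}
$$

By (11),

$$
\begin{aligned}
t\langle\bar w,P\rangle+t\langle\bar d,P'\rangle&=\frac t2\sum_\pm\langle\bar w\pm k\bar d,Y_\pm\rangle\le2t\sqrt{(E+\eta\Theta)Q}\\
&\le(1-2\eta)(E+\eta\Theta)+\frac{t^2Q}{1-2\eta}.
\end{aligned}
$$

Once $CKt\le\eta$, the numerator in (23) is therefore at most $2\eta(\Theta-E)+(1+4\eta)t^2Q$. Here $\Theta-E\le Ct^2R_n$ and $Q\le CR_n$. Thus, for all large $n$,

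$$V_{n+K}\le V_n+Kt_n\Big(\Lambda(y_n)-\frac{\tau\Phi_n}{t_n}+CK^{-1/6}R_n\Big).\tag{24}$$

**Step 3.** Choice of the parameters.

Take $\ell=0$ for (4) and $\ell=-h(0)$ for (5). We find $\mu>1/a$, $c>0$ and $\tau'>0$ such that

$$\Lambda(y)\le\begin{cases}-\tau'\|y\|^2+C\|h(0)\|^2&\text{for (4)},\\-\tau'\|y\|^2-\mu\langle\ell,y\rangle&\text{for (5)}.\end{cases}\tag{25}$$

Under condition (i), we use

$$Q\le\tfrac18\big(B_+\|Y_+\|^2+B_-\|Y_-\|^2\big)=\tfrac\sigma4\big(\|P\|^2+\|P'\|^2/k^2\big)+\langle P,P'\rangle.$$

For (4), first take $\mu=1$ and $c=2k^2/\sigma$. Then $P=h(y)$, $P'=-cy$, and

$$\Lambda(y)\le\tfrac\sigma4\big(\|h(y)\|^2-\rho_*^2\|y\|^2\big).$$

For (5), first take $\mu=2/\sigma$ and $c=1$. Then $P=\mu y$, $P'=h(0)-h(y)$, and

$$\Lambda(y)+\mu\langle\ell,y\rangle\le\tfrac1\sigma\big(\rho_*^{-2}\|h(y)-h(0)\|^2-\|y\|^2\big).$$

In both cases $\mu\ge1/a$, and (25) holds because $\rho<\rho_*$. A sufficiently small increase of $\mu$ makes $\mu>1/a$ and preserves (25) with adjusted constants.

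Now assume condition (ii). For (4), choose $\mu=1+\nu$ with $\max\{1,1/a\}<\mu<B_+/B_-$, and let $c=k\nu$. Then $0<\nu<4k/B_-$, $Y_+=h(0)$ and $Y_-=h(0)+2\nu y$. Hence

$$\Lambda(y)\le-\nu\big(k-\tfrac14B_-\nu\big)\|y\|^2+C\|h(0)\|\big(\|y\|+\|h(0)\|\big).$$

For (5), choose $1/a<\mu<4/B_-$ and $c=1+k\mu$. Then $Y_+=0$, $Y_-=2\mu y$, and

$$\Lambda(y)=-\mu\big(1-\tfrac14B_-\mu\big)\|y\|^2-\mu\langle\ell,y\rangle.$$

So (25) holds in these cases too.

**Step 4.** Boundedness and convergence.

Let $\theta=\min\{\tau,\tau'/c\}$, so that $\theta<\mu$. By (24) and (25), for large $n$,

$$V_{n+K}\le(1-\theta Kt_n)V_n+Kt_n\big(\zeta(y_n)+CK^{-1/6}R_n\big),\tag{26}$$

where $\zeta(y)=C\|h(0)\|^2$ for (4), and $\zeta(y)=-\frac{\tau'}2\|y\|^2-(\mu-\theta)\langle\ell,y\rangle$ for (5). In both cases $\zeta^*:=\sup\zeta<\infty$.

Let $V_n^*=\max\{1,V_1,\dots,V_n\}$. Since $R_n\le CV_n^*$, we can fix $K$ so large that the term $CK^{-1/6}R_n$ in (26) is at most $\theta V_n^*/2$. Then $V_{n+K}\le\max\{V_n^*,2\zeta^*/\theta\}$ for large $n$. By induction, $V_n^*$ is bounded, and so is $R_n$.

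Consequently, $y_n$ is bounded, $\Phi_n=O(t_n)$, and $x_n-y_n=O(t_n)$. By weak lower semicontinuity, all weak cluster points lie in $S$.

Consider now (5), or (4) when the fixed point of $h$ lies in $S$. In the latter case that fixed point is $z$, so $h(0)=0$. By (6), $\liminf\langle\ell,y_n\rangle\ge0$, and hence $\limsup\zeta(y_n)\le0$.

Since $1/t_n=O(n)$, Lemma 2 applies to (26) along each residue class modulo $K$. It gives $\limsup V_n\le CK^{-1/6}$. The sequence $V_n$ does not depend on $K$, so $\limsup V_n\le0$. This forces $y_n\to0$ and $\Phi_n=o(t_n)$.

Finally, $y_n-p_n=\Delta_n/\lambda_n$. Lemma 1 and (22) therefore give

$$\Phi(p_n)\le\Phi_n-\frac{\langle\nabla f(y_n)+s_n,\Delta_n\rangle}{\lambda_n}+\frac{L\|\Delta_n\|^2}{2\lambda_n^2}=O(\Phi_n+t_n^2),$$

which proves both rates. $\square$

### 3.3. Bounded Perturbation Resilience

Let $\mathcal A_n$ be the $n$th step of (4) or (5) with $e_n=0$. Its bounded perturbation in the sense of [1] is

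$$x_{n+1}=\mathcal A_n(x_n+\beta_nv_n),\qquad\sup_n\|v_n\|<\infty,\quad\beta_n\ge0,\quad\sum_n\beta_n<\infty.\tag{27}$$

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, the conclusions of that theorem hold for (27), provided that $\beta_n$ is nonincreasing.*

**Proof of Theorem 3.** A nonincreasing summable sequence is $o(1/n)$, so $\beta_n=o(t_n)$. The points $x_n+\beta_nv_n$ satisfy (4) or (5) with $e_n=\beta_{n+1}v_{n+1}$, and these errors satisfy (C3). $\square$

The superiorization loop of [3] uses step sizes $c^l$, $0<c<1$, with increasing exponents $l$. Before the $n$th basic step, it moves the point by at most $c^n/(1-c)$. Theorem 3 therefore covers it. Example 4 shows that summability alone is insufficient.

## 4. Examples

Fix any $0<m<M<2/L$. In all examples we take $g=0$, $\lambda_n=(1-t_n)/2$, $\alpha_n=1/\lambda_n$ and $D_n=A_n$. Then (4) coincides with (2). Without errors, the two algorithms become, respectively,

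$$x_{n+1}=x_n-A_n\nabla f(x_n)+t_n(h(x_n)-x_n),\tag{28}$$

$$x_{n+1}=x_n-A_n\big[\nabla f(x_n)+t_n(x_n-h(x_n))\big].\tag{29}$$

### 4.1. The Contraction Constant

Here $H=\mathbb R^2$, and $t_n$ is any sequence satisfying (C2).

**Example 1.** *Algorithm (4) can be unbounded for $\rho=\rho_*$. It can fail to converge even for constant $h$.*

Let $A=\operatorname{diag}(m,M)$ and

$$v_1=\frac{(\sqrt M,\sqrt m)}{\sqrt{m+M}},\qquad v_2=\frac{(\sqrt m,-\sqrt M)}{\sqrt{m+M}},\qquad v_3=\frac{(\sqrt M,-\sqrt m)}{\sqrt{m+M}}.$$

Then $v_1\perp v_2$, $v_3\perp Av_1$, and $v_3=sv_1+\rho_*v_2$ with $s=\frac{M-m}{M+m}$. Take

$$f(x)=\tfrac L2\langle v_1,x\rangle^2,\qquad A_n=A,\qquad h(x)=(\rho_*\langle v_2,x\rangle+1)v_3.$$

Suppose that (28) is bounded. Since $|1-L\langle v_1,Av_1\rangle|<1$, we then have $\langle v_1,x_n\rangle\to0$. But

$$\langle v_3,x_{n+1}-x_n\rangle=t_n(1-s\langle v_1,x_n\rangle),$$

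so $\langle v_3,x_n\rangle\to\infty$, a contradiction.

Now take $h\equiv v_1$. If $A_n=A$ from some index on, then $\langle v_1,x_n\rangle\to0$ and $\langle v_3,x_n\rangle\to s$. Thus $x_n\to(s/\rho_*)v_2$. If $A_n=mI$ from some index on, then $x_n\to0$. Alternating these choices on sufficiently long blocks produces two cluster points.

**Example 2.** *Algorithm (5) can fail to converge for $\rho=\rho_*$.*

Identify $\mathbb R^2$ with $\mathbb C$, and write $\rho_*=\sin\vartheta$ with $0<\vartheta<\pi/2$. Take $f=0$ and the $\rho_*$-contraction $h(x)=(1-e^{i\vartheta}\cos\vartheta)x$.

Since $\Psi(e^{i\vartheta}x,ix/k)=0$, Lemma 3 provides $A_n$ for which (29) reads

$$x_{n+1}=\big(1-i\,t_nk^{-1}\cos\vartheta\big)x_n.$$

For $x_0\ne0$, the modulus never decreases. The argument moves by vanishing increments with infinite sum, so the sequence does not converge.

### 4.2. The Viscosity Parameters

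**Example 3.** *Let $H=L^2(\mathbb R)$ and $h=0$. For either algorithm and each $a\in(0,a_0]$, there is an instance with $0\in S$ and $t_n=a/(n+n_0)$ that does not converge strongly. If $a<a_0$, then $\|x_n\|\to\infty$.*

We prescribe a trajectory and its gradients, and then fit a smooth convex function to them, in the spirit of [19].

For $\omega>0$, let $\varphi(s)\in H$ be the function $x\mapsto\pi^{-1/4}\exp(-(x-\sqrt2\,\omega s)^2/2)$. Put $\psi=-\varphi'/\omega$. All derivatives of the curve $\varphi$ are bounded, the pair $(\varphi(s),\psi(s))$ is orthonormal, and

$$\langle\varphi(s+v),\varphi(s)\rangle=e^{-\omega^2v^2/2},\qquad\langle\psi(s+v),\varphi(s)\rangle=\omega v\,e^{-\omega^2v^2/2}.$$

For $\beta\in[0,1)$ and $n\ge1$, define

$$G_n=k\omega^2n^{\beta-1}\Big(\varphi(\ln n)+\frac{1-\beta}\omega\psi(\ln n)\Big).$$

With $v=\ln(j/n)$ and $x=(1-\beta)v$, we have

$$\langle G_j,\varphi(\ln n)\rangle=k\omega^2n^{\beta-1}(1+x)e^{-x}e^{-\omega^2v^2/2}\le\langle G_n,\varphi(\ln n)\rangle.$$

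Thus $\varphi(\ln n)$ is an outer normal at $G_n$ to $\Omega=\overline{\operatorname{conv}}\{0,G_1,G_2,\dots\}$. Let

$$f(x)=\max_{G\in\Omega}\Big\{\langle G,x\rangle-\frac{\|G\|^2}{2L}\Big\}.$$

Then $f$ is convex, $f\ge0=f(0)$, and $\nabla f(x)=P_\Omega(Lx)$ is $L$-Lipschitz. For any $\varrho_n>0$, the point

$$X_n=\varrho_n\varphi(\ln n)+G_n/L$$

satisfies $\nabla f(X_n)=G_n$.

By Lemma 3, the move $X_n\to X_{n+1}$ is an admissible step with viscosity $a/n$ if $\Psi(w_n,d_n)\le0$, where

$$(w_n,d_n)=\begin{cases}\big(G_n,\ X_n-X_{n+1}-\frac anX_n\big)&\text{for (28)},\\[2pt]\big(G_n+\frac anX_n,\ X_n-X_{n+1}\big)&\text{for (29)}.\end{cases}$$

Take $\varrho_n=n^\beta$, and use coordinates in the frame $(\varphi,\psi)(\ln n)$. Then $n^{1-\beta}(w_n,d_n)=(w,d)+O(1/n)$, where

$$
\begin{aligned}
w&=(k\omega^2,\ k\omega(1-\beta)),&d&=(-a-\beta,\ \omega)&&\text{for (28)},\\
w&=(k\omega^2+a,\ k\omega(1-\beta)),&d&=(-\beta,\ \omega)&&\text{for (29)}.
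\end{aligned}
$$

Choose $\omega^2=a$ for (28) and $\omega^2=a/k$ for (29). At $\beta=0$, formula (7) gives, respectively,

$$\Psi(w,d)=ka(aB_+-B_-),\qquad\Psi(w,d)=a(4a-B_-).$$

If $a<a_0$, this value is negative, and it remains negative for small $\beta>0$. Hence all steps are admissible from some index $n_0$ on. The run $x_n=X_{n+n_0}$ satisfies $\|x_n\|\sim n^\beta$.

If $a=a_0$, take $\beta=0$ and $\varrho_n=1+\Gamma/n$. Compared with $\varrho_n=1$, this adds $(\Gamma/n)(w',d')+O(\Gamma/n^2)$ to $n(w_n,d_n)$. For (28), $w'=0$ and $d'=(1-a,\omega)$. For (29), $w'=(a,0)$ and $d'=(1,\omega)$. The derivatives of $\Psi$ at $(w,d)$ in these directions are

$$-4k^2a(1-a)-B_-ka(2-a)\qquad\text{and}\qquad-4a(k+2a).$$

Both are negative, since $a_0<1$ in the first case. Thus

$$n^2\Psi(w_n,d_n)\le(C-c\Gamma)/n+O_\Gamma(n^{-2})$$

with $c,C>0$ independent of $\Gamma$. For large $\Gamma$, all sufficiently late steps are admissible. Now $X_n\rightharpoonup0$ while $\|X_n\|\to1$, so there is no strong limit.

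### 4.3. Summable Perturbations

**Example 4.** *Let $h=0$, and let $t_n$ satisfy (C2). For either algorithm there is an infinite-dimensional instance with $0\in S$, satisfying (C1), for which a sequence of the form (27) is unbounded.*

Use the construction of Example 3 with $a=0$ and $k\omega^2<B_-$. At $\beta=0$ we have $\Psi(w,d)=k\omega^2(k\omega^2-B_-)<0$. A small $\beta>0$ therefore gives a run without viscosity,

$$X_{n+1}=X_n-A_n\nabla f(X_n)\quad(n\ge n_0),\qquad\|X_n\|\to\infty.$$

On the Hilbert sum of countably many copies of $L^2(\mathbb R)$, consider the function $\sum_{j\ge1}4^{-j}f(2^jx^{(j)})$. It is convex, has an $L$-Lipschitz gradient, and is minimal at $0$. Start at $0$ and use block-diagonal scalings, so that the components evolve independently.

Choose $N_j$ with $2^{-j}\|X_{n_0+N_j}\|>j+1$. At a time $n_j$, perturb the $j$th component by $2^{-j}X_{n_0}$. In that component, use $A_{n_0},\dots,A_{n_0+N_j-1}$ for the next $N_j$ steps, and $mI$ at all other times.

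Without viscosity, the component would reach $2^{-j}X_{n_0+N_j}$. Since $t_n\to0$, continuity shows that its norm still exceeds $j$ if $n_j$ is large enough. Taking the $n_j$ increasing gives summable perturbations and unbounded iterates.

## 5. Conclusions

Viscosity can replace every summability condition on the scalings, provided that they have fixed spectral bounds and the proximal step uses their metric. Under (C1)–(C3) and the conditions of Theorems 1 and 2, algorithm (4) has bounded iterates and an $O(t_n)$ objective gap, while algorithm (5) converges strongly. The constants $\rho_*$ and $a_0$ are optimal.

For instance, the choice $h(x)=x/3$, $t_n=1/(3n)$ used in [3] is equivalent to $h=0$, $a=2/9$. It keeps (4) bounded whenever

$$\frac Mm<\Big(\frac{3+\sqrt2}{3-\sqrt2}\Big)^2\approx7.75.$$

For every larger ratio, a run started at a suitable index can be unbounded.

We have not determined the exact boundary for nonconstant $h$ when $a_0<a<a_1$, nor whether (4) is always bounded at $a=a_0$. Examples 3 and 4 are infinite-dimensional and make no claim about a fixed finite dimension.
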